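# Strong Convergence without Knowledge of the Bregman Function: A Lipschitz Hessian Is the Exact Threshold in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid projection methods approximate fixed points of closed Bregman quasi-nonexpansive mappings by using the Bregman function $f$ at every step. We ask whether strong convergence is possible when the mapping can be evaluated but $f$ is unknown. Consider, on a separable infinite-dimensional Hilbert space, the functions whose Hessian lies within $\varepsilon\in(0,1)$ of the identity and has a given concave modulus of continuity $\omega$. We prove that one algorithm converges strongly for all the corresponding mappings if and only if $\omega(t)=O(t)$. Otherwise every algorithm, even a randomized one, almost surely fails to converge weakly to the unique fixed point of some Lipschitz, uniformly asymptotically regular mapping in the class. The positive half extends to equilibrium problems given by their resolvents and to countable asymptotically quasi-nonexpansive families with a known order of decay of $k_n-1$.

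## 1. Introduction

Let $E$ be a real reflexive Banach space and $f:E\to\mathbb R$ a continuous, convex, Gâteaux differentiable function, with Bregman distance
$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$
Let $K\subset E$ be nonempty, closed and convex, and let $T:K\to K$ have a nonempty fixed point set $F(T)$. We call $T$ *Bregman asymptotically quasi-nonexpansive* with respect to $f$ if there are numbers $k_n\ge1$, with $k_n\to1$, such that
$$D_f(p,T^nx)\le k_nD_f(p,x),\qquad p\in F(T),\ x\in K,\ n\ge1. \tag{1}$$
If all $k_n=1$, then $T$ is *Bregman quasi-nonexpansive*.

Nakajo and Takahashi [1] and Takahashi, Takeuchi and Kubota [2] obtained strong convergence for nonexpansive mappings in Hilbert space by projecting onto intersections of half-spaces. Reich and Sabach [3] carried these methods over to Bregman strongly nonexpansive mappings.

In 2013, Wang and Kang [4] considered an equilibrium bifunction $g$ and a countable family of closed, uniformly asymptotically regular, Bregman asymptotically quasi-nonexpansive mappings $T_i$. Their scheme is
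$$\begin{aligned}
u_{i,n}&=\operatorname{Res}^f_g(T_i^nx_n),\\
C_n&=\Big\{z\in K:\sum_{i=1}^n\alpha_{i,n}D_f(z,u_{i,n})\le D_f(z,x_n)+(k_n-1)M_n\Big\},\\
x_{n+1}&=\operatorname{proj}^f_{C_1\cap\dots\cap C_n}x_1 .
\end{aligned}\tag{2}$$
Here $M_n=\sup_{p\in\Omega}D_f(p,x_n)$, and the common solution set $\Omega$ is nonempty and bounded. Under suitable conditions on $f$ and the weights, they proved strong convergence to a point of $\Omega$. Their proof uses inequality (1) only at points of $\Omega$, and it needs no demiclosedness principle. Bauschke, Chen and Wang [5, 6] also removed demiclosedness. For further developments, see [7–9].

These projection methods use $f$ both as a hypothesis on the mappings and as an input to the algorithm. Only the first use belongs to the problem, since $F(T)$ does not depend on $f$. This raises a basic question:

*Does the existence of a suitable Bregman function make a fixed point approximable, or must the function be known?*

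Some classical iterations do not use $f$. Picard iteration converges weakly for Bregman strongly nonexpansive mappings under additional assumptions [10], but strong convergence can fail even in Hilbert space [11]. Halpern's iteration does not use the inner product and converges strongly for nonexpansive mappings [12]. These results rely on demiclosedness. We know of no earlier answer for closed mappings.

In this paper, we answer the question in separable infinite-dimensional Hilbert space.

* If the unknown $f$ has a Lipschitz, uniformly positive definite Hessian near one solution, then a single algorithm converges strongly (Theorem 7 and Corollary 8). It uses values of the mappings, a dense sequence of starting points, and the order of decay of $k_n-1$. It needs neither asymptotic regularity nor boundedness of $\Omega$.
* If Lipschitz continuity of the Hessian is replaced by any weaker concave modulus, no algorithm works. This remains true when $k_n=1$, the Hessian is arbitrarily close to the identity, and the solution is known to lie in an arbitrarily small ball (Theorem 10). The reason is that this class encodes the search for the unique zero of an arbitrary nonnegative Lipschitz function (Theorem 9).

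Corollary 11 states the resulting threshold. We then give two complements in Banach spaces. Knowledge of $f$ cannot be dispensed with in $L^q[0,1]$, $1<q<\infty$. It can be dispensed with for a single asymptotically regular mapping that satisfies the demiclosedness principle.

## 2. Preliminaries

We call $f:E\to\mathbb R$ *admissible* if it satisfies the assumptions of [4]. That is, $f$ is Legendre, $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, and $f$ is bounded, uniformly Fréchet differentiable and totally convex on bounded sets. The last property is equivalent to the following: if $\{x_n\}$ is bounded and $D_f(y_n,x_n)\to0$, then $\|y_n-x_n\|\to0$.

A mapping $T:K\to K$ is *closed* if its graph is norm closed. It is *uniformly asymptotically regular* if $\sup_{x\in K}\|T^{n+1}x-T^nx\|\to0$.

We use the oracle model of computation [13]. A *deterministic algorithm* consists of arbitrary rules $Q_n,X_n$, independent of $T$, which produce queries and outputs
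$$q_n=Q_n(Tq_1,\dots,Tq_{n-1})\in K,\qquad x_n=X_n(Tq_1,\dots,Tq_n)\in E.$$
No restriction is placed on memory, continuity or measurability. A method that makes finitely many evaluations per step fits this definition after its outputs are repeated. In a *randomized algorithm*, the rules also depend on a point $\xi$ of a probability space and are jointly measurable.

Throughout, $H$ is a real Hilbert space. A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Since $\omega(t)/t$ is nonincreasing, either $\omega(t)\le Lt$ for some $L$, or $\omega(t)/t\to\infty$ as $t\downarrow0$. For $0<\varepsilon<1$, let $\mathcal F(\omega,\varepsilon)$ consist of all $f\in C^2(H)$ such that
$$\|\nabla^2f(x)-I\|\le\varepsilon,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le\omega(\|x-y\|),\qquad x,y\in H.$$
These functions are strongly convex with Lipschitz gradient, so they are admissible.

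A convex Gâteaux differentiable function $f:H\to\mathbb R$ is *regular at $p$*, with constants $\mu,R>0$, if it is $C^2$ on a neighborhood of $B=\{x:\|x-p\|\le R\}$ and
$$\nabla^2f(x)\ge\mu I,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le\frac{\mu}{2R}\|x-y\|,\qquad x,y\in B.$$
If the Hessian is Lipschitz and uniformly positive definite near $p$, this holds for some $\mu$ and all small $R$.

A Bregman distance need not be convex in its second variable; see Bauschke and Borwein [14] for criteria. We need the following local statement.

**Lemma 1.** *Let $f$ be regular at $p$ with constants $\mu,R$, and put $V=D_f(p,\cdot)$. Then $V-\frac\mu4\|\cdot\|^2$ is convex on $B$, and $V(x)\ge\mu R^2/2$ for $x\notin B$.*

*Proof.* On $B$ we have $\nabla V(x)=\nabla^2f(x)(x-p)$. Hence, for $x,y\in B$,
$$\begin{aligned}
\langle\nabla V(x)-\nabla V(y),x-y\rangle
&=\langle\nabla^2f(x)(x-y),x-y\rangle+\langle(\nabla^2f(x)-\nabla^2f(y))(y-p),x-y\rangle\\
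&\ge\tfrac\mu2\|x-y\|^2 .
\end{aligned}$$
This proves the first assertion. For $x\notin B$, take $y\in[p,x]$ with $\|y-p\|=R$. Then
$$V(x)=V(y)+D_f(y,x)+\langle\nabla f(x)-\nabla f(y),y-p\rangle\ge V(y)\ge\mu R^2/2,$$
because $y-p$ is a positive multiple of $x-y$. ∎

The next lemma adds a scale parameter to Lin's uniformly asymptotically regular mapping without fixed points [15].

**Lemma 2.** *There are mappings $\Lambda_\beta:\ell^2\to\ell^2$, $\beta\ge0$, such that, for all $w,w'\in\ell^2$:*

(i) $\|\Lambda_\beta w\|=\beta$;

(ii) $\|\Lambda_\beta w-\Lambda_{\beta'}w'\|\le6\|w-w'\|+10|\beta-\beta'|$;

(iii) *$\Lambda_\beta$ has no fixed point if $\beta>0$;*

(iv) *$\|\Lambda_\beta^{n+1}w-\Lambda_\beta^nw\|\le\beta/\sqrt n$ for $n\ge1$.*

*Proof.* Put $\Lambda_0=0$ and let $\beta>0$. Let $C\subset\ell^2$ be the closed convex cone of nonnegative nonincreasing sequences. Project $w$ onto $C$, then project the result onto the ball of radius $\beta$ about $0$. Call the resulting point $a\in C$, and define
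$$G=(\max\{a_1,\beta-\|a\|\},a_1,a_2,\dots),\qquad \Lambda_\beta w=\beta G/\|G\|.$$
We have $G\in C$ and $\|G\|^2\ge(\beta-\|a\|)^2+\|a\|^2\ge\beta^2/2$. Thus $\Lambda_\beta$ is well defined and (i) holds.

If $\beta'>0$, the corresponding points satisfy $\|a-a'\|\le\|w-w'\|+|\beta-\beta'|$, and therefore $\|G-G'\|\le2\|w-w'\|+3|\beta-\beta'|$. Now (ii) follows from
$$\|\Lambda_\beta w-\Lambda_{\beta'}w'\|\le|\beta-\beta'|+2\beta\|G-G'\|/\|G\|.$$
For $\beta'=0$ it follows from (i).

If $a\in C$ and $\|a\|=\beta$, then $a_1>0$ and $G=(a_1,a_1,a_2,\dots)$ has norm greater than $\beta$. So the first coordinate of $\Lambda_\beta a$ is less than $a_1$, which proves (iii).

By induction, the first $n$ coordinates of $a=\Lambda^n_\beta w$ are equal, so $a_1\le\beta/\sqrt n$. Since $\Lambda_\beta a$ is the projection of $G$ onto a ball containing $a$,
$$\|\Lambda_\beta a-a\|\le\|G-a\|\le\sum_{i\ge1}(a_i-a_{i+1})=a_1 .$$
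This proves (iv). ∎

Let $\mathbb N=\{1,2,\dots\}$, and let $\Sigma$ be the set of nonempty finite sequences in $\mathbb N$. Write $|t|$ for the length of a sequence and $t|n$ for its first $n$ terms. The family $2^\Sigma$ of subsets of $\Sigma$ carries the product topology. A sequence $b\in\mathbb N^{\mathbb N}$ is a *branch* of $S\subset\Sigma$ if $b|n\in S$ for all $n$.

Let $U=\ell^2(\Sigma)$, with standard basis $\{e_t\}$. Fix $\eta>0$, put $\delta_n=8^{-n}\eta$, and define, for finite or infinite $t$,
$$z_t=\sum_{1\le n\le|t|}\delta_ne_{t|n}.$$
Note that $\|z_t\|<\eta$.

**Lemma 3.** *There are $1$-Lipschitz functions $\varphi_S:U\to[0,\infty)$, $S\subset\Sigma$, such that the zeros of $\varphi_S$ are exactly the points $z_b$ with $b$ a branch of $S$. For each $u$, the function $S\mapsto\varphi_S(u)$ is continuous and has countable range.*

*Proof.* With $\inf\emptyset=\infty$, set
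$$\varphi_{S,n}(u)=\min\Big\{\frac{\delta_n}4,\ \inf_{t\in S,\,|t|=n}\Big(\|u-z_t\|-\frac{\delta_n}4\Big)_+\Big\},\qquad \varphi_S=\sup_n\varphi_{S,n}.$$
These functions are $1$-Lipschitz.

Distinct $s,t$ of length $n$ satisfy $\|z_s-z_t\|>\delta_n$. So, for given $u$, at most one such $t$ satisfies $\|u-z_t\|<\delta_n/2$, and $\varphi_{S,n}(u)$ depends only on whether that $t$ belongs to $S$. Thus $\varphi_{S,n}(u)$ is continuous in $S$ and takes at most two values. Since $0\le\varphi_{S,n}\le\delta_n/4\to0$, the supremum is attained, is continuous in $S$, and has countable range.

We have $\varphi_S(u)=0$ exactly when, for each $n$, some $t_n\in S$ of length $n$ satisfies $\|u-z_{t_n}\|\le\delta_n/4$. In that case
$$\|z_{t_n}-z_{t_{n+1}|n}\|\le\delta_n/4+5\delta_{n+1}/4<\delta_n,$$
so $t_{n+1}$ extends $t_n$, and $u=z_b$ for a branch $b$. Conversely, $\|z_b-z_{b|n}\|\le\delta_n/7$ for all $n$. ∎

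**Lemma 4** (see [16, Theorems 13.7 and 22.3]). *Let $X$ be a Polish space.*

(i) *Every Borel subset of $X$ is the image of a closed subset of $\mathbb N^{\mathbb N}$ under a continuous injection.*

(ii) *For each countable ordinal $\nu\ge1$, there is a Borel set $\mathcal U\subset2^{\mathbb N}\times X$ such that every subset of $X$ of additive Borel class $\mathbf\Sigma^0_\nu$ is a section $\{x:(y,x)\in\mathcal U\}$.*

The following is a form of the classical fact that unique branches cannot be selected in a Borel way.

**Lemma 5.** *Let $B_{m,i}\subset2^\Sigma$, $m,i\in\mathbb N$, be Borel sets with $\bigcap_iB_{m,i}=\emptyset$ for every $m$. Then some $S\subset\Sigma$ has exactly one branch $b$ and satisfies $S\notin B_{m,b(2m)}$ for all $m$.*

*Proof.* All the sets $B_{m,i}$ belong to one class $\mathbf\Sigma^0_\nu$. Take $\mathcal U$ from Lemma 4(ii) for $X=2^{\mathbb N}\times\mathbb N\times\mathbb N$. Let $h(y)(m)$ be the least $i$ with $(y,y,m,i)\notin\mathcal U$, or $1$ if there is none. Then $h:2^{\mathbb N}\to\mathbb N^{\mathbb N}$ is Borel. By Lemma 4(i), there is a continuous bijection $\pi$ from a closed set $Z\subset\mathbb N^{\mathbb N}$ onto the graph of $h$.

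Write $b_{\rm odd}(m)=b(2m-1)$ and $b_{\rm even}(m)=b(2m)$. The set
$$\Gamma=\{(y,b):b_{\rm odd}\in Z,\ \pi(b_{\rm odd})=(y,b_{\rm even})\}$$
is closed. For each $y$ it contains exactly one pair $(y,b_y)$, and $b_y(2m)=h(y)(m)$. Put
$$S(y)=\{b_{y'}|n:\ n\ge1,\ y'|n=y|n\}.$$
Membership of a sequence of length $n$ depends only on $y|n$, so $y\mapsto S(y)$ is continuous. Clearly $b_y$ is a branch of $S(y)$. If $b$ is any branch, there are $y_n\to y$ with $b_{y_n}\to b$, and closedness of $\Gamma$ gives $b=b_y$.

The set $\{(y,m,i):S(y)\in B_{m,i}\}$ is of class $\mathbf\Sigma^0_\nu$, so it is the section of $\mathcal U$ at some $y_0$. By hypothesis, for each $m$ there is an $i$ with $S(y_0)\notin B_{m,i}$. The least such $i$ is $h(y_0)(m)=b_{y_0}(2m)$. Take $S=S(y_0)$. ∎

Finally, let $g:K\times K\to\mathbb R$ satisfy the usual conditions, for all $x,y,z\in K$:

(C1) $g(x,x)=0$;

(C2) $g(x,y)+g(y,x)\le0$;

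(C3) $\limsup_{t\downarrow0}g(x+t(z-x),y)\le g(x,y)$;

(C4) $g(x,\cdot)$ is convex and lower semicontinuous.

Put $\operatorname{EP}(g)=\{x\in K:g(x,y)\ge0\text{ for all }y\in K\}$.

**Lemma 6** (see [3]). *Let $f$ be admissible. For each $x\in E$ there is a unique $z=\operatorname{Res}^f_gx\in K$ such that*
$$g(z,y)+\langle\nabla f(z)-\nabla f(x),y-z\rangle\ge0,\qquad y\in K.$$
*The mapping $J=\operatorname{Res}^f_g$ satisfies $F(J)=\operatorname{EP}(g)$ and $D_f(p,Jx)\le D_f(p,x)$ for $p\in\operatorname{EP}(g)$. Moreover,*
$$\langle\nabla f(Jx)-\nabla f(Jy),Jx-Jy\rangle\le\langle\nabla f(x)-\nabla f(y),Jx-Jy\rangle,\qquad x,y\in E. \tag{3}$$

## 3. Main Results

We begin with the convergent method. Since the sets $C_n$ in (2) are unavailable, we use weighted Chebyshev centers of the computed points. Centers have a long history in fixed point theory; see Edelstein [17]. What matters here is that the unknown function bounds their radii without entering the computation.

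**Theorem 7.** *Let $K\subset H$ be nonempty, closed and convex, and let $T_i:K\to K$, $i\ge1$, be closed mappings. Let $\{\theta_n\}$ be a nonincreasing sequence with limit $0$. For $a\in K$, define*
$$\begin{aligned}
A_1&=\{(a,0)\},\\
\Psi_n(z)&=\max\{\|z-y\|^2+s:(y,s)\in A_n\},\\
x_n&=\operatorname*{argmin}_{z\in H}\Psi_n(z),\qquad r_n=\Psi_n(x_n),\\
A_{n+1}&=A_n\cup\{(T_i^mx_n,\ r_n-\theta_n):1\le i\le n,\ m\in\{n,n+1\}\}.
\end{aligned}\tag{4}$$

(i) *The scheme is well defined. If $\{r_n\}$ is bounded, then $\{x_n\}$ converges strongly to a common fixed point of the $T_i$.*

*Suppose in addition that there are a common fixed point $p$, a function $f$ regular at $p$ with constants $\mu,R$, and a number $M\ge0$ such that*
$$D_f(p,T_i^nx)\le(1+M\theta_n)D_f(p,x),\qquad x\in K,\ i,n\ge1. \tag{5}$$

(ii) *If $v=D_f(p,a)$ satisfies $4Mv\le\mu$ and $2(1+M\theta_1)v<\mu R^2$, then $r_n\le4v/\mu$ for all $n$. In particular, (4) converges for all $a\in K$ sufficiently near $p$.*

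(iii) *Suppose that $\{a_j\}$ is dense in $K$. Run (4) from $a_1$, and whenever $r_n>1$, start afresh from the next $a_j$. Then only finitely many restarts occur, and the iterates converge strongly to a common fixed point.*

*Proof.* (i) The function $\Psi_n-\|\cdot\|^2$ is a maximum of finitely many continuous affine functions. Hence $\Psi_n$ has a unique minimizer, and
$$\Psi_n(z)\ge r_n+\|z-x_n\|^2,\qquad z\in H. \tag{6}$$
The condition $0\in\partial\Psi_n(x_n)$ gives pairs $(y_l,s_l)\in A_n$ that attain the maximum at $x_n$, and weights $\lambda_l\ge0$ with sum $1$, such that
$$x_n=\sum_l\lambda_ly_l,\qquad r_n=\sum_l\lambda_l\big(\|x_n-y_l\|^2+s_l\big). \tag{7}$$
By induction $x_n\in K$, so the scheme is well defined.

For $N\ge n$ we have $\Psi_N\ge\Psi_n$, and (6) gives
$$\|x_N-x_n\|^2\le r_N-r_n. \tag{8}$$
Thus $0=r_1\le r_2\le\cdots$. The definition of $A_{n+1}$ also gives
$$\|x_{n+1}-T_i^mx_n\|^2\le r_{n+1}-r_n+\theta_n,\qquad i\le n,\ m\in\{n,n+1\}. \tag{9}$$
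If $\{r_n\}$ is bounded, then (8) shows that $x_n$ converges to some $x^*\in K$. By (9), both $T_i^nx_n$ and $T_i(T_i^nx_n)$ converge to $x^*$. Since $T_i$ is closed, $T_ix^*=x^*$.

(ii) Let $V$ and $B$ be as in Lemma 1, and put $c=\mu/4$. We prove by induction that
$$y\in B\quad\text{and}\quad V(y)+cs\le v\qquad\text{for all }(y,s)\in A_n. \tag{10}$$
For $n=1$ this follows from $v<\mu R^2/2$ and Lemma 1. Assume (10) for $n$. By Lemma 1 and (7),
$$V(x_n)\le\sum_l\lambda_l\big(V(y_l)-c\|y_l-x_n\|^2\big)\le v-cr_n. \tag{11}$$
In particular, $V(x_n)\le v$. Let $y=T_i^mx_n$ with $m\in\{n,n+1\}$. By (5), $V(y)\le(1+M\theta_1)v<\mu R^2/2$, so $y\in B$. Also, since $Mv\le c$,
$$V(y)\le V(x_n)+M\theta_nv\le v-c(r_n-\theta_n).$$
This proves (10) for $n+1$. As $V\ge0$, inequality (11) yields $r_n\le v/c$. The last assertion follows because $V$ is continuous at $p$ and $V(p)=0$.

(iii) Some $a_j$ is so close to $p$ that (ii) applies with $4v/\mu\le1$. The run from that point would never be abandoned. Hence the procedure reaches a run that is never abandoned, either this one or an earlier one. In that run $r_n\le1$ for all $n$, and (i) applies. ∎

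**Corollary 8.** *Let $H$ be separable, let $K\subset H$ be nonempty, closed and convex, and let $f$ be admissible. Let $g$ satisfy (C1)–(C4), and let $\{\theta_n\}$ be nonincreasing with limit $0$. Let $T_i:K\to K$, $i\ge1$, be closed mappings satisfying (1) with $k_n\le1+M\theta_n$ for some $M\ge 0$ independent of $i$. Suppose that $f$ is regular at some point of*
$$\Omega=\operatorname{EP}(g)\cap\bigcap_iF(T_i).$$
*Then the procedure of Theorem 7(iii), applied to $\operatorname{Res}^f_g,T_1,T_2,\dots$, converges strongly to a point of $\Omega$. Apart from evaluating these mappings, it uses no information about $f$ or $M$.*

*Proof.* By Lemma 6, it remains only to check that $J=\operatorname{Res}^f_g$ is closed. Suppose $y_n\to y$ and $Jy_n\to z$. Inequality (3) and continuity of $\nabla f$ give $\langle\nabla f(z)-\nabla f(Jy),z-Jy\rangle\le0$. Since $f$ is strictly convex, $z=Jy$. ∎

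We turn to the negative half. All separable infinite-dimensional Hilbert spaces are isometric, so we may write
$$H=U\oplus\bigoplus_{k\ge1}W_k,\qquad W_k=\bigoplus_{j\ge1}\ell^2,$$
with orthogonal sums. A point is written $x=(u,w)$, where $w=(w_k)_k$ and $w_k=(w_{kj})_j$.

The next proof perturbs $\frac12\|x\|^2$ so that the Bregman distance from the solution is constant on many small infinite-dimensional discs. The mappings of Lemma 2 then act inside these discs without indicating the direction of the solution.

**Theorem 9.** *Let $0<\varepsilon<1$, and let $\omega$ be a modulus with $\omega(t)/t\to\infty$ as $t\downarrow0$. There is a continuous mapping $\Theta:H\times\mathbb R\to H$ with the following property. If $\varphi:U\to[0,\infty)$ is $1$-Lipschitz and has exactly one zero $p$, then*
$$T(u,w)=\Theta\big((u,w),\varphi(u)\big)$$
*satisfies:*

(i) *$T$ is $8$-Lipschitz, and $\|T^{n+1}x-T^nx\|\le n^{-1/2}$ for all $x\in H$ and $n\ge1$;*

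(ii) $F(T)=\{(p,0)\}$;

(iii) *$T$ is Bregman quasi-nonexpansive with respect to some $f\in\mathcal F(\omega,\varepsilon)$.*

*Proof.* Fix a dense sequence $\{c_j\}$ in $U$ and two $C^\infty$ functions on $\mathbb R$:

* a nonincreasing function $\chi$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$;
* a function $\gamma\ge0$, supported in $[-3,3]$, with $\gamma'\le1$ everywhere and $\gamma'=1$ on $[-1,1]$.

To obtain $\gamma'$, take a bump with values in $[0,1]$, supported in $[-2,2]$ and equal to $1$ on $[-1,1]$, and subtract a nonnegative bump of the same integral supported in $[2,3]$. Let $0<\rho_k\le2^{-k}/6$ be numbers to be chosen independently of $p$.

First, we construct $f$. Put
$$r=\|u-p\|,\qquad d_j=\|c_j-p\|,\qquad J_k=\{j:d_j\ge2^{-k}\}.$$
For $j\in J_k$, define
$$\alpha_{kj}(u)=\frac{\rho_k}{r}\,\gamma\Big(\frac{r-d_j}{\rho_k}\Big),\qquad \alpha_{kj}(p)=0.$$
This function vanishes for $r<2^{-k-1}$, so it is smooth on $U$. Set
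$$h_k(u,w)=\frac12\,\chi\Big(\frac{\|w_k\|^2}{\rho_k^2}\Big)\sum_{j\in J_k}\alpha_{kj}(u)\|w_{kj}\|^2,\qquad f(x)=\frac12\|x\|^2-\sum_{k\ge1}h_k(x).$$

Below, $d^m$ denotes the $m$th Fréchet derivative, and $C$ denotes constants depending only on $\chi$ and $\gamma$. On the set $r\ge2^{-k-1}\ge\rho_k$, homogeneity gives
$$\|d^mr\|\le C\rho_k^{1-m}\quad(1\le m\le4),\qquad \|d^m(1/r)\|\le C2^k\rho_k^{-m}\quad(0\le m\le4).$$
By the chain and product rules, $\|d^m\alpha_{kj}\|\le C2^k\rho_k^{1-m}$ on $U$ for $0\le m\le4$, uniformly in $j$. Taylor's formula shows that $u\mapsto(\alpha_{kj}(u))_{j\in J_k}$ is a $C^3$ mapping into $\ell^\infty(J_k)$, with the same bounds up to order three.

The sum in $h_k$ is the composition of this mapping with the continuous polynomial $(\alpha,w_k)\mapsto\sum_j\alpha_j\|w_{kj}\|^2$. Its $m$th derivative is therefore bounded by $C2^k\rho_k^{3-m}$ where $\|w_k\|\le2\rho_k$. The cutoff vanishes outside that set, and its $m$th derivative is bounded by $C\rho_k^{-m}$. Hence $h_k\in C^3(H)$ and
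$$\|d^mh_k(x)\|\le C_02^k\rho_k^{3-m},\qquad x\in H,\ 0\le m\le3, \tag{12}$$
where $C_0$ depends only on $\chi$ and $\gamma$.

Since $\omega(t)/t\to\infty$, we can now fix $\rho_k$ so small that
$$2C_04^k\rho_k\le\min\{\varepsilon,\omega(\rho_k)\}. \tag{13}$$
By (12) and (13), the series $\sum h_k$ converges uniformly together with its first two derivatives, and $\|\nabla^2f-I\|\le\varepsilon$. For $t=\|x-y\|$ we also have
$$\|\nabla^2h_k(x)-\nabla^2h_k(y)\|\le2C_02^k\min\{\rho_k,t\}\le2^{-k}\frac{\omega(\rho_k)}{\rho_k}\min\{\rho_k,t\}\le2^{-k}\omega(t).$$
The last step uses concavity of $\omega$ when $t\le\rho_k$ and monotonicity when $t\ge\rho_k$. Summing over $k$ gives $f\in\mathcal F(\omega,\varepsilon)$.

Next, we compute the Bregman distance from $\hat p=(p,0)$. Write $t_k=\|w_k\|^2/\rho_k^2$ and $\gamma'_{kj}=\gamma'((r-d_j)/\rho_k)$. Direct differentiation gives
$$\langle\nabla\alpha_{kj}(u),u-p\rangle=\gamma'_{kj}-\alpha_{kj}(u),$$
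$$\big\langle\nabla_w\big(\chi(t_k)\|w_{kj}\|^2\big),w\big\rangle=2\big(\chi(t_k)+t_k\chi'(t_k)\big)\|w_{kj}\|^2 .$$
Since $h_k(\hat p)=0$, it follows that
$$h_k(\hat p)-h_k(x)+\langle\nabla h_k(x),x-\hat p\rangle=\frac12\sum_{j\in J_k}\big(\chi(t_k)\gamma'_{kj}+2t_k\chi'(t_k)\alpha_{kj}(u)\big)\|w_{kj}\|^2 .$$
Consequently,
$$D_f(\hat p,x)=\frac12\|u-p\|^2+\frac12\sum_{k,j}b_{kj}(x)\|w_{kj}\|^2, \tag{14}$$
where $b_{kj}=1$ for $j\notin J_k$, and
$$b_{kj}(x)=1-\chi(t_k)\gamma'_{kj}-2t_k\chi'(t_k)\alpha_{kj}(u)\qquad\text{for }j\in J_k.$$
Because $0\le\chi\le1$, $\gamma'\le1$, $\chi'\le0$ and $\alpha_{kj}\ge0$, every $b_{kj}$ is nonnegative. Moreover, $|r-d_j|\le\|u-c_j\|$, so
$$b_{kj}(x)=0\qquad\text{if }j\in J_k,\ \|u-c_j\|\le\rho_k\text{ and }\|w_k\|\le\rho_k. \tag{15}$$

Now we define the mapping. For $\tau\in\mathbb R$, put
$$\beta_{kj}(u,\tau)=2^{-k-j}\Big(\min\big\{\rho_k-\|u-c_j\|,\ \tau-2^{1-k}\big\}\Big)_+,$$
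$$\Theta\big((u,w),\tau\big)=\Big(u,\ \big(\Lambda_{\beta_{kj}(u,\tau)}w_{kj}\big)_{k,j}\Big).$$
This definition involves neither $p$ nor $\varphi$. We have $\sum_j\beta_{kj}^2\le\rho_k^2$ and $\sum_k\rho_k^2\le1$, so $\Theta$ takes values in $H$. Lemma 2(ii) and $\sum_{k,j}4^{-k-j}=1/9$ give
$$\|\Theta(x,\tau)-\Theta(x',\tau')\|\le\|u-u'\|+6\|w-w'\|+\tfrac{10}3\max\{\|u-u'\|,|\tau-\tau'|\}.$$
Thus $\Theta$ is continuous, and $T$ is Lipschitz with constant at most $((13/3)^2+36)^{1/2}<8$. As $T$ preserves $u$, the numbers $\beta_{kj}=\beta_{kj}(u,\varphi(u))$ are constant along each orbit. Lemma 2(iv) now completes the proof of (i).

If $u=p$, all $\beta_{kj}$ vanish and $T(p,w)=\hat p$. If $u\ne p$, choose $k$ with $2^{1-k}<\varphi(u)$, and then $j$ with $\|u-c_j\|<\rho_k$. Then $\beta_{kj}>0$, so $(u,w)$ is not fixed, by Lemma 2(iii). This proves (ii).

Finally, write $T(u,w)=(u,w')$. Then $\|w'_k\|\le\rho_k$ for all $k$. If $w'_{kj}\ne0$, then $\beta_{kj}>0$, and hence
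$$\|u-c_j\|<\rho_k,\qquad \|u-p\|\ge\varphi(u)>2^{1-k}.$$
It follows that $d_j>2^{1-k}-\rho_k>2^{-k}$, so $j\in J_k$. By (15), every term of the sum in (14) vanishes at $(u,w')$. Therefore
$$D_f(\hat p,Tx)=\tfrac12\|u-p\|^2\le D_f(\hat p,x),$$
which proves (iii). ∎

**Theorem 10.** *Let $H$ be separable and infinite-dimensional, let $0<\varepsilon<1$ and $\eta>0$, and let $\omega$ be a modulus with $\omega(t)/t\to\infty$ as $t\downarrow0$. For every deterministic or randomized algorithm, there is a mapping $T:H\to H$ such that:*

(i) *$T$ is $8$-Lipschitz, uniformly asymptotically regular, and Bregman quasi-nonexpansive with respect to some $f\in\mathcal F(\omega,\varepsilon)$;*

(ii) *$T$ has exactly one fixed point, and its norm is less than $\eta$;*

(iii) *with probability one, the outputs of the algorithm do not converge weakly to that point.*

*Proof.* With $\Theta$ from Theorem 9 and $\varphi_S$ from Lemma 3, define
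$$T_S(u,w)=\Theta\big((u,w),\varphi_S(u)\big),\qquad S\subset\Sigma.$$
The mapping $(S,x)\mapsto T_Sx$ is continuous. Let $x_n(S,\xi)$ be the outputs of the algorithm on $T_S$.

For a randomized algorithm, these outputs are jointly measurable by induction on $n$. For a deterministic algorithm we use a one-point probability space, and measurability is automatic. Indeed, by Lemma 3, each query has only countably many possible answers as $S$ varies. So there are only countably many histories of length $n$. Each occurs on a Borel set of parameters $S$, and $x_n$ is constant on that set.

For $t\in\Sigma$, define the measurable function
$$\ell_t(S,\xi)=\limsup_{n\to\infty}\langle x_n(S,\xi),(e_t,0)\rangle\in[-\infty,\infty].$$
Let $E_{m,i}$ be the set of pairs $(S,\xi)$ for which exactly one $t$ of length $2m$ has $\ell_t\ne0$, and the last entry of this $t$ is $i$. For fixed $m$, these sets are measurable and pairwise disjoint. By Fubini's theorem, the sets
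$$B_{m,i}=\big\{S:\ \mathbb P\{\xi:(S,\xi)\in E_{m,i}\}>1/m\big\}$$
are Borel. For fixed $m$, each $S$ lies in fewer than $m$ of them.

Lemma 5 gives a set $S$ with exactly one branch $b$, such that $S\notin B_{m,b(2m)}$ for all $m$. By Lemma 3 and Theorem 9, $T=T_S$ satisfies (i) and (ii), with fixed point $(z_b,0)$.

If $x_n(S,\xi)$ converges weakly to $(z_b,0)$, then $\ell_t(S,\xi)\ne0$ exactly when $t$ is an initial segment of $b$. In that case $(S,\xi)\in E_{m,b(2m)}$ for every $m$. This has probability at most $1/m$ for every $m$, which proves (iii). ∎

Together, Theorems 7 and 10 give the exact threshold.

**Corollary 11.** *Let $H$ be separable and infinite-dimensional, let $\omega$ be a modulus, and let $0<\varepsilon<1$. Let $\mathcal T$ be the class of closed mappings $T:H\to H$ that are Bregman quasi-nonexpansive with respect to some $f\in\mathcal F(\omega,\varepsilon)$. The following are equivalent.*

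(i) *$\omega(t)=O(t)$ as $t\downarrow0$.*

(ii) *Some deterministic algorithm converges strongly to a fixed point of every $T\in\mathcal T$.*

(iii) *Some deterministic or randomized algorithm, for every $T\in\mathcal T$, converges weakly to a fixed point with positive probability.*

*The equivalence also holds if $\mathcal T$ is restricted to Lipschitz, uniformly asymptotically regular mappings with a unique fixed point.*

*Proof.* Under (i), every $f\in\mathcal F(\omega,\varepsilon)$ is regular at every point. So Theorem 7(iii), with $T_i=T$ and $\theta_n=0$, gives (ii). Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 10. ∎

In particular, a Hessian that is Hölder continuous with any given exponent below $1$ is not enough. The mappings of Theorem 10 nevertheless meet the conditions used in [4], with $K=H$ and $g=0$. Scheme (2) converges for each of them once its function $f$ is supplied.

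**Corollary 12.** *Let $1<q<\infty$. For every deterministic or randomized algorithm on $L^q[0,1]$, there is a Lipschitz, uniformly asymptotically regular mapping, Bregman quasi-nonexpansive with respect to some admissible function, such that the algorithm almost surely fails to converge weakly to its unique fixed point.*

*Proof.* The Rademacher functions span a complemented copy of $\ell^2$ in $L^q[0,1]$ [18]. Thus $L^q[0,1]$ is isomorphic to $H\oplus Y$, where $H=\ell^2$ and $Y$ is uniformly convex and uniformly smooth. For $T$ and $f$ as in Theorem 10, put
$$\tilde T(x,y)=(Tx,0),\qquad \tilde f(x,y)=f(x)+\tfrac12\|y\|^2 .$$
Then $\tilde f$ is admissible and $\tilde T$ has the stated mapping properties, all of which are preserved by isomorphisms. An algorithm for $\tilde T$ gives one for $T$ by taking the first components of its queries and outputs. Apply Theorem 10. ∎

The obstruction depends on the mapping being merely closed. The next proof uses the familiar device of revising each guess finitely often [19].

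**Proposition 13.** *Let $K$ be a nonempty closed convex subset of a reflexive Banach space. One deterministic algorithm converges strongly to a fixed point of every $T:K\to K$ with the following properties:*

(i) *$T$ is Bregman asymptotically quasi-nonexpansive for some admissible $f$ and some $\{k_n\}$;*

(ii) *$\|T^{n+1}y-T^ny\|\to0$ for each $y\in K$;*

(iii) *if $y_n\in K$, $y_n\rightharpoonup y$ and $\|y_n-Ty_n\|\to0$, then $Ty=y$.*

*Proof.* Let $p\in F(T)$. The sublevel sets of $D_f(p,\cdot)$ are bounded. Indeed, convexity gives
$$\|\nabla f(x)\|\le D_f(p,x)+\sup_{\|z-p\|\le1}f(z)-f(p),\qquad f(x)\le f(p)+\|\nabla f(x)\|\,\|x-p\|,$$
and $f(x)/\|x\|\to\infty$. By (1), all orbits are therefore bounded. Put
$$\sigma(y)=\sup_m\|T^my-y\|,\qquad \sigma_n(y)=\max_{m\le n}\|T^my-y\|.$$
Inequality (1) and total convexity on bounded sets show that $\sigma(y)\to0$ as $y\to p$, for each $p\in F(T)$.

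By (ii), (iii) and Mazur's theorem, the closed convex hull of every orbit contains a fixed point. Hence $\operatorname{dist}(y,F(T))\le\sigma(y)$. List the rational convex combinations of $y,Ty,T^2y,\dots$ in a fixed order as $P_1y,P_2y,\dots$. Then $\inf_i\sigma(P_iy)=0$ and $\|P_iy-y\|\le\sigma(y)$.

Fix $y_0\in K$. Let $y_l=P_iy_{l-1}$, where $i$ is the least index with $\sigma(P_iy_{l-1})\le2^{-l}$. For $l\ge1$, both $\|y_{l+1}-y_l\|$ and $\operatorname{dist}(y_l,F(T))$ are at most $2^{-l}$. Since $F(T)$ is closed by (iii), $y_l$ converges to a fixed point $y^*$.

At stage $n$, the algorithm computes $y_1^n,\dots,y_n^n$ by the same rule with $\sigma_n$ in place of $\sigma$. This takes finitely many evaluations, because $\sigma_n\le\sigma$. It outputs $x_n=y_N^n$, where $N\le n$ is the largest index such that $\|y^n_{l+1}-y^n_l\|\le2^{-l}$ for all $1\le l<N$.

Since $\sigma_n\uparrow\sigma$, induction on $l$ shows that $y_l^n=y_l$ for all large $n$. For each $l\ge1$, we therefore have $\|x_n-y_l\|\le2^{1-l}$ for all large $n$. Thus $x_n\to y^*$. ∎

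**Remark 14.** For a single closed Bregman quasi-nonexpansive mapping, it suffices in (4) to add the one pair $(Tx_n,r_n)$ at each step. The proof of Theorem 7 applies with $M=0$ and $\theta_n=0$, and the analogues of (8) and (9) give $\|x_n-Tx_n\|^2\le4(r_{n+1}-r_n)$. Hence, if $f$ is regular at $p\in F(T)$ and $2D_f(p,a)<\mu R^2$, then
$$\sum_{n\ge1}\|x_n-Tx_n\|^2\le\frac{16}{\mu}D_f(p,a).$$
If $f$ is a strongly convex quadratic function, $R$ may be taken arbitrarily large. So, for a closed mapping that is quasi-nonexpansive in an unknown equivalent inner product, this scheme converges strongly from every starting point, without restarts or separability.

**Remark 15.** Theorem 7(iii) gives no bound on the number of restarts. Also, unlike (2), it does not identify the limit as the Bregman projection of a prescribed point.
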